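\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\dist}{dist}
\newcommand{\range}[1]{[\![#1]\!]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
Horizon-Free Necessary and Sufficient Conditions for State and Sparse Input Recovery by $\ell_1$-Minimization
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The initial state and sparse inputs of a linear dynamical system can often be recovered by $\ell_1$-minimization. Poe, Mallada and Vidal characterized success on a noiseless record of length $N$ by a nullspace property that ranges over exponentially many supports and must be tested anew for each $N$. The known conditions that do not involve $N$ are only necessary or only sufficient. In this work, we show that (1) recovery at some horizon, recovery at all long horizons, and noise bounds uniform in the horizon are each equivalent to a pair of one-step dissipation inequalities, (2) either inequality alone characterizes stable recovery away from one end of the record, which covers recovery with delay, and (3) the nullspace constant at horizon $N$ can be approximated from polylogarithmically many supports when the number of unmeasured state directions is fixed. Feedthrough is allowed throughout. We then determine exactly which sets of successful horizons can occur, and prove that the existence of a successful horizon is undecidable, already for $1$-sparse inputs and three unmeasured directions.
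\end{abstract}

\section{INTRODUCTION}

The classical tests of linear systems theory do not depend on the length of the data record. Observability of a system with $n$ states is settled by $n$ samples, and invertibility by a rank test whose size is fixed by the system \cite{sain}. For this reason, both are regarded as properties of the system rather than of an experiment.

When there are more inputs than outputs, recovery needs an assumption such as sparsity. For a single matrix, $\ell_1$-minimization recovers every sparse vector precisely when the \textit{nullspace property} (NUP) holds \cite{foucart}. The same is true for any family of supports closed under taking subsets \cite{kaba}.

For linear dynamical systems (LDSs), Sefati et al.\ \cite{sefati} proposed to minimize the $\ell_1$ norm of the inputs with the initial state left free, and gave a coherence condition for success. Kafashan et al.\ \cite{kafashan} gave restricted isometry conditions. The main theorem of Poe, Mallada and Vidal \cite[Thm.~2]{poe23} is exact: recovery at horizon $N$ is equivalent to observability at that horizon together with a NUP on $N$-tuples of supports. They also derived a necessary condition and a sufficient condition that do not involve $N$, with a gap between the two, and left feedthrough and delay for future work. Later work characterized invertibility with sparse inputs \cite{poe24}, which concerns uniqueness rather than the success of a convex program, and developed smoothing algorithms \cite{chakraborty}; see \cite{survey} for a survey. To our knowledge, no exact condition for $\ell_1$ recovery that is free of the horizon has been given.

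Our approach uses the storage functions of Willems \cite{willems}. Their connection with turnpike behavior is well known in optimal control \cite{grunemuller}. Schiller et al.\ \cite{schiller} brought it to state estimation, where they assume strict dissipativity around the optimal estimate. Here the supply rate comes from the NUP and does not depend on the data, and dissipativity is shown to be necessary as well as sufficient.

We consider an LDS $\Sigma=(A,\Psi,C,D)$,
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+\Psi u_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\RR^n$, $u_k\in\RR^m$, $y_k\in\RR^p$, where each $u_k$ has its support in a family $\Delta$. Our contributions are the following:
\begin{enumerate}
\item A one-step condition that is necessary and sufficient for recovery at some horizon, for recovery at all long horizons, and for error bounds in which noise is forgotten geometrically in time (Theorem~\ref{thm:main}).
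\item Necessary and sufficient conditions for recovery with delay, both exact at a given horizon (Proposition~\ref{prop:partial}) and stable over all long horizons (Theorem~\ref{thm:delay}).
\item An approximation scheme for the test of \cite{poe23} that replaces its $|\Delta|^N$ supports by a power of $\log N$, for a fixed number of unmeasured state directions (Theorem~\ref{thm:approx}).
\item A classification of the possible sets of successful horizons (Theorem~\ref{thm:semigroup}), and limits on any exact test (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{PRELIMINARIES}

\subsection{Notation}
We write $\range{N}=\{0,\dots,N-1\}$. Horizons $N$ are positive integers, and sums over $k$ run over $\range{N}$ unless marked otherwise. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector or a tuple of vectors, and $\dist$ is the associated distance. The vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere. A function $f$ is \textit{homogeneous} if $f(tv)=|t|f(v)$ for all real $t$.

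\subsection{The Generalized Nullspace Property}
Let $\Delta$ be a nonempty family of subsets of $\range{m}$ that is closed under taking subsets. The main example is $\Delta_s$, the sets of size at most $s$. Define
\[
g(h)=\min_{S\in\Delta}\big(\|h_{S^c}\|-\|h_S\|\big),\quad
\sigma(u)=\min_{S\in\Delta}\|u_{S^c}\|.
\]
The function $g$ is continuous and homogeneous. A subspace satisfies the $\Delta$-NUP of \cite{kaba} if $g$ is positive on its nonzero elements. Splitting the coordinates along a set that attains $\sigma(u)$ gives the standard inequality
\begin{equation}\label{eq:basic}
\|u+h\|-\|u\|\ge g(h)-2\sigma(u).
\end{equation}
For $\Delta_1$ we have $g(h)=\|h\|-2\|h\|_\infty$. A vector made of two blocks then satisfies
\begin{equation}\label{eq:blocks}
g(h',h'')\ge g(h')+g(h''),
\end{equation}
with equality if either block is zero.

\subsection{Linear Dynamical Systems with Sparse Inputs}
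A \textit{path} of length $N$ is any sequence $z=(x_0,u_0,x_1,\dots,u_{N-1},x_N)$. Its \textit{steps} are $z_k=(x_k,u_k,x_{k+1})$. A path is a \textit{trajectory} if it obeys the state equation in \eqref{eq:system}, and it is \textit{sparse} if every $u_k$ has support in $\Delta$. We write differences of paths as $e$, with steps $e_k=(\xi_k,h_k,\xi_{k+1})$ and inputs $H=(h_k)_k$. Put
\[
R(x,u,x')=(x'-Ax-\Psi u,\ Cx+Du),\quad b_k=(0,y_k).
\]
A path $e$ is \textit{null} if $Re_k=0$ for all $k$. The input sequences of the null paths of length $N$ form a subspace $\KK_N$. The program of \cite{sefati} is
\begin{equation}\label{eqn:D1}
\min_z\ \textstyle\sum_k\|u_k\|\ \mbox{ s.t. } Rz_k=b_k,\ k\in\range{N}. \tag{$D_1$}
\end{equation}

\begin{definition}
$\Sigma$ is \textit{jointly $\Delta^N$-recoverable} if every sparse trajectory of length $N$ is the unique solution of \eqref{eqn:D1} for its own output. The set of such $N$ is $\HH=\HH(\Sigma,\Delta)$.
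\end{definition}

In \cite{poe23} there is no feedthrough, and $y_N$ is also measured. We call this the \textit{strictly proper setting}. It is the special case of ours in which step $k$ reads both $Cx_k$ and $CAx_k+C\Psi u_k$. Let $\XX$ be the span of all states that occur in null paths. In the strictly proper setting, $\XX\subseteq\ker C$.

The main theorem of \cite{poe23} now reads as follows. We recall the argument, which is unaffected by $D$.

\begin{proposition}[{\cite[Thm.~2]{poe23}}]\label{prop:source}
$N\in\HH$ if and only if $\sum_k g(h_k)>0$ for every nonzero null path of length $N$.
\end{proposition}
\begin{proof}
Feasible points differ by null paths, so sufficiency follows from \eqref{eq:basic}. Conversely, let $e\ne0$ be null with $\sum_kg(h_k)\le0$, and let $S_k$ attain $g(h_k)$. If $z$ is a trajectory with inputs $-(h_k)_{S_k}$, then $z+e$ has the same output and no larger cost.
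\end{proof}

For noisy data we penalize the constraints, as is common in robust estimation \cite{kircher}. Given $\lambda>0$, we minimize
\[
J(z)=\textstyle\sum_k\ell_k(z_k),\quad \ell_k(z_k)=\|u_k\|+\lambda\|Rz_k-b_k\|
\]
over all paths. This is a feasible and bounded linear program, so its minimum is attained. A \textit{$\tau$-solution} is a path $\hat z$ with $J(\hat z)\le\min J+\tau$. The \textit{defect} of a path $z$ at time $k$ is
\[
\eta_k=\sigma(u_k)+\lambda\|Rz_k-b_k\|.
\]
For the true path, it collects the departure from sparsity, the process noise and the measurement noise. Finally, set
\[
L(e_k)=g(h_k)+\lambda\|Re_k\|.
\]
By \eqref{eq:basic} and the triangle inequality,
\begin{equation}\label{eq:gap}
\ell_k(z_k+e_k)-\ell_k(z_k)\ge L(e_k)-2\eta_k.
\end{equation}

\section{NECESSARY AND SUFFICIENT CONDITIONS WITHOUT A HORIZON}

Proposition~\ref{prop:source} lets the NUP fail at one time if the deficit is made up at other times. Different times interact only through the state, so we record the balance in a function of the state.

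\begin{definition}[Dynamic Nullspace Property]\label{def:dnup}
A continuous homogeneous $V:\RR^n\to\RR$ is a \textit{storage function} if
\begin{equation}\label{eq:dnup}
\|h_S\|+V(A\xi+\Psi h)<\|h_{S^c}\|+V(\xi)
\end{equation}
for all $S\in\Delta$ and all $(\xi,h)\ne0$ with $C\xi+Dh=0$. We say that $\Sigma$ has the \textit{dynamic $\Delta$-NUP} if it has both a storage function $V_+\ge0$ and a storage function $V_-\le0$.
\end{definition}

Null paths cannot in general be cut or joined, so we will work with arbitrary paths and pay for their residuals. A version of Finsler's lemma makes this possible.

\begin{lemma}\label{lem:finsler}
Let $f$ be continuous and homogeneous on a finite-dimensional normed space, and let $T$ be linear. If $f>0$ on $\ker T\setminus\{0\}$, there are $\lambda,\eps>0$ with $f(v)+\lambda\|Tv\|\ge\eps\|v\|$ for all $v$.
\end{lemma}
\begin{proof}
The open sets $\{v:f(v)+\lambda\|Tv\|>0\}$ increase with $\lambda$ and cover the unit sphere. By compactness, one of them contains the sphere. Take $\eps$ to be the minimum of the corresponding function there.
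\end{proof}

If $V$ is a storage function, we may apply Lemma~\ref{lem:finsler} with $T=R$ and $f(\xi,h,\xi')=g(h)+V(\xi)-V(\xi')$. Summing over steps gives $\lambda,\eps>0$ such that every path satisfies
\begin{equation}\label{eq:tele}
\textstyle\sum_kL(e_k)\ge\eps\sum_k\|e_k\|+V(\xi_N)-V(\xi_0).
\end{equation}
Inequalities of this kind remain true when $\lambda$ is increased or $\eps$ is decreased. For the converse, we adapt the required supply and available storage of \cite{willems}.

\begin{lemma}\label{lem:storage}
Fix $\lambda,\eps>0$ and consider the inequality
\begin{equation}\label{eq:coercive}
\textstyle\sum_kL(e_k)\ge\eps\sum_k\|e_k\|
\end{equation}
for paths of all lengths. If it holds whenever $\xi_0=\xi_N=0$, a storage function exists. If it holds whenever $\xi_0=0$, a nonnegative one exists. If it holds whenever $\xi_N=0$, a nonpositive one exists.
\end{lemma}
\begin{proof}
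Let $W(e)=\sum_k(L(e_k)-\eps\|e_k\|)$. Taking infima over paths of all lengths, define
\begin{align*}
V_+(x)&=\inf\{W(e):\xi_0=0,\ \xi_N=x\},\\
V_-(x)&=-\inf\{W(e):\xi_0=x,\ \xi_N=0\}.
\end{align*}
Each of the three hypotheses gives $V_\pm(0)=0$. Moving an endpoint by $v$ changes just one term of $W$, by at most a fixed multiple of $\|v\|$. Hence $V_\pm$ are finite and Lipschitz. They are homogeneous because $W$ is. Appending a step in the case of $V_+$, and prepending one in the case of $V_-$, shows that
\[
V_\pm(\xi')-V_\pm(\xi)\le L(\xi,h,\xi')-\eps\|(\xi,h,\xi')\|.
\]
On $\ker R\setminus\{0\}$ the right side is less than $g(h)$, which proves \eqref{eq:dnup}. The second hypothesis gives $V_+\ge0$, and the third gives $V_-\le0$.
\end{proof}

Next we turn a bound on a whole path into an error bound that is local in time. We use exponential weights, a familiar device in sensitivity analysis \cite{gss}. Only convexity of the cost is needed, and not smoothness.

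\begin{lemma}\label{lem:local}
Let $E\subseteq\{0,N\}$ and $M\ge0$, and suppose that every path of length $N$ satisfies
\begin{equation}\label{eq:ends}
\textstyle\sum_kL(e_k)\ge\eps\sum_k\|e_k\|-M\sum_{j\in E}\|\xi_j\|.
\end{equation}
Put $\alpha=\eps/(2\eps+4\lambda)$ and $\rho=1/(1+\alpha)$. For arbitrary data, let $z$ be a path with defects $\eta_k$, let $\hat z$ be a $\tau$-solution, and let $e=\hat z-z$. For nonempty $I\subseteq\range{N}$, set $\phi_k=\rho^{\dist(k,I)}$. Then
\[
\frac{\eps}{2}\sum_{k\in I}\|e_k\|\le\tau+2\sum_k\phi_k\eta_k+M\sum_{j\in E}\phi_j\|\xi_j\|.
\]
\end{lemma}
\begin{proof}
We have $0<\phi_k\le1$ and $|\phi_{k+1}-\phi_k|\le\alpha\phi_k$. Let $Q=\sum_k\phi_k\|e_k\|$, and let $\tilde e$ be the path with states $\phi_k\xi_k$ and inputs $\phi_kh_k$. Its step $\tilde e_k$ differs from $\phi_ke_k$ only in the last component, and by at most $\alpha\phi_k\|e_k\|$. Both $\ell_k$ and $L$ are $\lambda$-Lipschitz in that component. By convexity of $\ell_k$,
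\begin{align*}
J(\hat z)-\tau&\le J(\hat z-\tilde e)\\
&\le\textstyle\sum_k\big[(1-\phi_k)\ell_k(\hat z_k)+\phi_k\ell_k(z_k)\big]+\lambda\alpha Q.
\end{align*}
Together with \eqref{eq:gap}, this gives
\[
\textstyle\sum_k\phi_kL(e_k)\le\tau+2\sum_k\phi_k\eta_k+\lambda\alpha Q.
\]
Applying \eqref{eq:ends} to $\tilde e$ and using homogeneity of $L$ gives
\[
\sum_k\phi_kL(e_k)+\lambda\alpha Q\ge\eps(1-\alpha)Q-M\sum_{j\in E}\phi_j\|\xi_j\|.
\]
Combine the two inequalities, noting that $\eps(1-\alpha)-2\lambda\alpha=\eps/2$ and $Q\ge\sum_{k\in I}\|e_k\|$.
\end{proof}

We can now prove the main result. It assumes neither stability, controllability nor observability.

\begin{theorem}[Horizon-Free Recoverability]\label{thm:main}
For any $\Sigma$ and $\Delta$, these statements are equivalent:
\begin{enumerate}
\item $\Sigma$ is jointly $\Delta^N$-recoverable for some $N$.
\item $\Sigma$ is jointly $\Delta^N$-recoverable for all large $N$.
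\item $\Sigma$ has the dynamic $\Delta$-NUP.
\item There are $\lambda,K,N_0>0$ and $\rho\in(0,1)$ such that, for all $N\ge N_0$, all data, every path $z$, every $\tau$-solution $\hat z$ and every nonempty $I\subseteq\range{N}$,
\begin{equation}\label{eq:robust}
\sum_{k\in I}\|\hat z_k-z_k\|\le K\Big(\tau+\sum_k\rho^{\dist(k,I)}\eta_k\Big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
$(1\Rightarrow3)$ Let $q\in\HH$. By Proposition~\ref{prop:source}, Lemma~\ref{lem:finsler} applies on paths of length $q$, with $f(e)=\sum_kg(h_k)$, $Te=(Re_k)_k$ and the norm $\sum_k\|e_k\|$. So \eqref{eq:coercive} holds at length $q$, and by addition at every multiple of $q$. A path with $\xi_0=0$ or $\xi_N=0$ can be extended to such a length by zero steps, which change neither side of \eqref{eq:coercive}. Lemma~\ref{lem:storage} now provides $V_+\ge0$ and $V_-\le0$.

$(3\Rightarrow4)$ Choose $\lambda,\eps$ so that \eqref{eq:tele} holds for both $V_+$ and $V_-$, with $2\eps$ in place of $\eps$. Choose $M>0$ with $|V_\pm(\xi)|\le M\|\xi\|$. Any path has an index $j\in\range{N}$ with $\|\xi_j\|\le\frac1N\sum_k\|e_k\|$. Apply \eqref{eq:tele} with $V_-$ to the steps before $j$, if there are any, and with $V_+$ to the remaining steps. Since $V_-(\xi_0)\le0\le V_+(\xi_N)$,
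\begin{align*}
\textstyle\sum_kL(e_k)&\ge\textstyle2\eps\sum_k\|e_k\|-2M\|\xi_j\|\\
&\ge\textstyle(2\eps-2M/N)\sum_k\|e_k\|.
\end{align*}
Thus \eqref{eq:ends} holds with $E=\emptyset$ for all $N\ge N_0:=2M/\eps$. Lemma~\ref{lem:local} gives \eqref{eq:robust} with $K=4/\eps$.

$(4\Rightarrow2)$ A sparse trajectory $z$ has zero defect for its own output. For $N\ge N_0$, \eqref{eq:robust} with $\tau=0$ and $I=\range{N}$ shows that $z$ is the only minimizer of $J$. On the feasible set of \eqref{eqn:D1}, which contains $z$, the cost equals $J$. So $z$ is the only solution of \eqref{eqn:D1}.

$(2\Rightarrow1)$ is immediate.
\end{proof}

Taking $\tau=0$ and $I$ a single time, every state and input error is at most $K\frac{1+\rho}{1-\rho}\max_k\eta_k$, however long the record is. Hence the noiseless condition of \cite{poe23}, verified at any one horizon, already yields a uniform noise guarantee at all long horizons.

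\section{NECESSARY AND SUFFICIENT CONDITIONS FOR RECOVERY WITH DELAY}

Joint recovery fails if the last input has not had time to reach the output, although earlier inputs may be recovered well. We treat this first at a given horizon and then without one.

\subsection{Exact Recovery at a Given Horizon}
Let $\Pi$ be any linear map on paths of length $N$. The choice $\Pi z=(x_0,u_0,\dots,u_{N-d-1})$ expresses recovery with delay $d$, the choice $\Pi z=x_0$ is an $\ell_1$ form of strong observability, and the identity gives joint recovery. The condition below replaces $\|H_S\|$ by a quotient norm. A related modification of the NUP is used for subspace-preserving recovery \cite{robinson}.

\begin{proposition}\label{prop:partial}
These statements are equivalent:
\begin{enumerate}
\item For every sparse trajectory $z$, all solutions $\hat z$ of \eqref{eqn:D1} for its output satisfy $\Pi\hat z=\Pi z$.
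\item For every null path $e$ with $\Pi e\ne0$ and every $S\in\Delta^N$, we have $\dist(H_S,\KK_N)<\|H_{S^c}\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $H\in\KK_N$,
\[
\dist(H_S,\KK_N)=\dist(H_{S^c},\KK_N)\le\|H_{S^c}\|.
\]
Suppose that equality holds and $\Pi e\ne0$. Let $z$ be a trajectory with inputs $-H_S$. Then $z+e$ has inputs $H_{S^c}$ and solves \eqref{eqn:D1}, so 1) fails.

Conversely, let $z$ have inputs supported in $S$, and let $z+e$ be a solution with $\Pi e\ne0$ and inputs $\hat U$. Then $\hat U_{S^c}=H_{S^c}$, and for all $H'\in\KK_N$,
\[
\|\hat U_S\|+\|H_{S^c}\|\le\|\hat U+H'\|\le\|\hat U_S\|+\|H_{S^c}+H'\|.
\]
So $\dist(H_{S^c},\KK_N)=\|H_{S^c}\|$, and 2) fails.
\end{proof}

\subsection{Stable Recovery Away from the Ends}
Let $E$ be one of $\{N\}$, $\{0\}$ and $\{0,N\}$, the ends of the record near which errors are tolerated. The first choice allows a delay, the second an initial transient, and the third both. Write $I_d=\{k\in\range{N}:\dist(k,E)\ge d\}$.

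\begin{definition}\label{def:stable}
$\Sigma$ is \textit{stably recoverable away from $E$} if there are $\lambda,K,N_0>0$ and a sequence $\beta_d\to0$ such that
\[
\textstyle\sum_{k\in I_d}\|\hat z_k-z_k\|\le K\tau+\beta_d\max_k\|u_k\|
\]
for all $d$, every sparse trajectory $z$ of length $N\ge N_0$, and every $\tau$-solution $\hat z$ for its output.
\end{definition}

This definition asks for robustness to the solver tolerance $\tau$, but it involves no noise and no rate of decay. We now show that both follow, and that each half of the dynamic NUP governs one end of the record.

\begin{theorem}[Recoverability with Delay]\label{thm:delay}
If $(A,C)$ is observable, these statements are equivalent:
\begin{enumerate}
\item $\Sigma$ is stably recoverable away from $E$.
\item $\Sigma$ has a storage function $V$, with $V\le0$ if $E=\{N\}$, with $V\ge0$ if $E=\{0\}$, and with no sign constraint if $E=\{0,N\}$.
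\item Statement 4) of Theorem~\ref{thm:main} holds with the term $K\rho^{\dist(E,I)}\max_k\ell_k(z_k)$ added to the right side of \eqref{eq:robust}.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ Take any path whose state is zero at the ends in $E$. Attach $d\ge N_0$ zero steps at each such end, and call the result $e$. All the original steps now have indices in $I_d$. Let $S_k$ attain $g(h_k)$, and let $z$ be a trajectory with inputs $u_k=-(h_k)_{S_k}$. The number $\mu=\max_k\|u_k\|$ does not depend on $d$. With the output of $z$ as data,
\[
J(z+e)=J(z)+\textstyle\sum_kL(e_k).
\]
Applying Definition~\ref{def:stable} to a minimizer $z^*$ of $J$ gives
\[
\textstyle\min J\ge\sum_{k\in I_d}\|u_k^*\|\ge J(z)-\beta_d\mu.
\]
So $z+e$ is a $\tau$-solution with $\tau=\sum_kL(e_k)+\beta_d\mu$. A second application gives
\[
\textstyle\sum_k\|e_k\|\le K\sum_kL(e_k)+(K+1)\beta_d\mu.
\]
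Letting $d\to\infty$ proves \eqref{eq:coercive} for the original path, with $\eps=1/K$. Lemma~\ref{lem:storage} provides the required $V$.

$(2\Rightarrow3)$ At an end outside $E$, the boundary term in \eqref{eq:tele} is nonnegative. Hence \eqref{eq:ends} holds, with $M$ independent of $N$.

It remains to bound the boundary errors in Lemma~\ref{lem:local}. Consider the trivial family $\Delta_0=\{\emptyset\}$, for which $g(h)=\|h\|$ and the defect is $\ell_k(z_k)$. Observability and Proposition~\ref{prop:source} give $n\in\HH(\Sigma,\Delta_0)$. By the proof of Theorem~\ref{thm:main}, \eqref{eq:ends} then holds for $\Delta_0$ without boundary terms at all large $N$. We may use the same $\lambda$ and $\eps$ for both families. Lemma~\ref{lem:local} for $\Delta_0$, with $I=\{0\}$ and $I=\{N-1\}$, gives
\[
\max(\|\xi_0\|,\|\xi_N\|)\le K'\big(\tau+\max_k\ell_k(z_k)\big),
\]
where $K'$ does not depend on $N$. Substitute this into Lemma~\ref{lem:local} for $\Delta$.

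$(3\Rightarrow1)$ Take $\eta_k=0$, $I=I_d$ and $\beta_d=K\rho^d$.
\end{proof}

\section{INTERPRETING THE CONDITIONS}

\subsection{Relation to Earlier Conditions}
Consider the strictly proper setting. Putting $\xi=0$ in \eqref{eq:dnup} for $V_+$ shows that $\ker C\Psi$ must satisfy the $\Delta$-NUP. This is the necessary condition of \cite{poe23}. Putting $A\xi+\Psi h=0$ for $V_-$ gives a second necessary condition, the $\Delta$-NUP for the preimage $\Psi^{-1}A\ker C$. The sufficient condition of \cite{poe23} is the $\Delta$-NUP for $(C\Psi)^{-1}CA\ker C$. It says that $V=0$ satisfies \eqref{eq:dnup} whenever $h\ne0$. Allowing nonzero $V$ is thus what closes the gap.

\subsection{One Unmeasured Direction}
Only the values of $V$ on $\XX$ matter. If $\dim\XX\le1$, we may therefore take $V(\xi)=c\|\xi\|$. It suffices to check \eqref{eq:dnup} on the extreme rays of the intersections of $\ker R$ with the orthants. Theorems~\ref{thm:main} and~\ref{thm:delay} then reduce to finitely many linear inequalities in the single unknown $c$.

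\subsection{Separating Examples}
Let $\Delta=\Delta_1$ and $n=1$. Fix nonzero vectors $v,w$, split the input as $u=(u',u'')$, and take
\[
x_{k+1}=\frac{\langle w,u_k''\rangle}{\langle w,w\rangle},\quad
y_k=(u_k'-x_kv,\ u_k''-x_{k+1}w).
\]
This system is observable, and its null steps are $(\xi,(\xi v,\xi'w),\xi')$ for arbitrary $\xi,\xi'$. By \eqref{eq:blocks}, $c|\xi|$ is a storage function exactly when
\[
-g(v)<c<g(w).
\]
For $v=(1,1,1,1)$ and $w=(1)$, this reads $-2<c<-1$. The system is then stably recoverable with delay, although the test of Proposition~\ref{prop:source} fails at every horizon. Exchanging $v$ and $w$ leaves only positive $c$. The direct sum of these two systems has a storage function, by \eqref{eq:blocks}, but restriction to the summands shows that it has none of constant sign. So the three conditions in Theorem~\ref{thm:delay} and the dynamic NUP are all distinct.

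The geometric boundary term in Theorem~\ref{thm:delay} cannot be dropped. The scalar system $x_{k+1}=u_k$, $y_k=u_k-2x_k$ has the storage function $-3|\xi|$ for $\Delta_1$. Yet the sparse trajectory with $u_k=2x_k=2^{k-N}$ has zero output, so no decoder is exact with a finite delay.

\section{VERIFYING THE CONDITIONS}

\subsection{Approximating the Nullspace Constant}
The quantity that \cite{poe23} compares with $1/2$ is
\[
\nu_N=\max\{\|H_S\|:H\in\KK_N,\ \|H\|\le1,\ S\in\Delta^N\}.
\]
A \textit{pattern} of length $N$ is a vector $\omega\in\{0,\pm1\}^{mN}$ with support in $\Delta^N$. Given $\theta\in[0,1]$, we say that $\omega$ \textit{passes} if $\langle\omega,H\rangle\le\theta\|H\|$ for all $H\in\KK_N$. One linear program decides this, and $\nu_N\le\theta$ exactly when all patterns pass. We show that very few patterns are needed, by trimming a dynamic program as in approximation schemes for the knapsack problem.

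We use the barycentric spanners of \cite{awerbuch}. For a compact set spanning $\RR^d$, one can find $d$ of its points such that every point of the set is a combination of them with coefficients in $[-2,2]$. This takes polynomial time and $O(d^2\log 2d)$ linear optimizations over the set.

\begin{theorem}\label{thm:approx}
Let $r=\max(1,\dim\XX)$, $\eps\in(0,1)$, $\theta\in[0,1]$, and
\[
t_N=1+\lceil\log_2N\rceil,\qquad\kappa=(20\,r\,t_N/\eps)^{2r}.
\]
With $O(|\Delta|^2\kappa+t_N\kappa^3)$ linear programs, one can find at most $\kappa$ patterns such that $\nu_N\le\theta+\eps$ if they all pass, and $\nu_N>\theta$ otherwise. For fixed $r$ and rational $\Sigma$, $\nu_N$ can be computed to within $\eps$ in time polynomial in $N$, $1/\eps$, $|\Delta|$ and the bit size of $\Sigma$.
\end{theorem}
\begin{proof}
Put $\delta=\eps/(4t_N)$. For a null path of length $T$, let $\pi e=(\xi_0,\xi_T)$. These pairs form a space of dimension at most $2r$. On it define, optimizing over null paths of length $T$,
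\begin{align*}
c_T(w)&=\min\{\|H\|:\pi e=w\},\\
f_\PP(w)&=\min_{\omega\in\PP}\ \inf\{\theta\|H\|-\langle\omega,H\rangle:\pi e=w\},
\end{align*}
where $\PP$ is a nonempty set of patterns and the value $-\infty$ is allowed. Then $c_T$ is a seminorm, and $f_\PP(aw)=af_\PP(w)$ for $a>0$. Adding null paths shows that
\begin{equation}\label{eq:lip}
f_\PP(w)\le f_\PP(w')+2c_T(w-w').
\end{equation}

\textit{Trimming.} Modulo $\ker c_T$, the unit ball of $c_T$ is a polytope over which we can optimize by linear programming. Choose points of the ball that form a barycentric spanner in this quotient. Let $q=\lceil2r/\delta\rceil$, and form all their combinations with coefficients in $(2/q)\mathbb{Z}\cap[-2,2]$. This grid contains $0$ and has at most $(2q+1)^{2r}\le\kappa$ points. Every point of the ball is within $\delta$ of the grid in the seminorm $c_T$.

To trim $\PP$, keep for each grid point one pattern that attains $f_\PP$ there. The resulting set $\PP'$ satisfies
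\begin{equation}\label{eq:trim}
f_{\PP'}(w)\le f_\PP(w)+4\delta c_T(w)\quad\mbox{for all }w.
\end{equation}
Indeed, if $c_T(w)=1$, apply \eqref{eq:lip} twice with a nearby grid point. Scaling covers $c_T(w)>0$, and the grid point $0$ covers $c_T(w)=0$.

\textit{Recursion.} Obtain $\PP_1$ by trimming all patterns of length one. There are $\sum_{S\in\Delta}2^{|S|}\le|\Delta|^2$ of them. For $T\ge2$, obtain $\PP_T$ by trimming the set of concatenations $\PP_{\lfloor T/2\rfloor}\times\PP_{\lceil T/2\rceil}$. We claim that every null path of length $T$ satisfies
\begin{equation}\label{eq:induct}
f_{\PP_T}(\pi e)\le(\theta+4\delta t_T)\|H\|-\max_{S\in\Delta^T}\|H_S\|.
\end{equation}
For $T=1$, this follows from \eqref{eq:trim} and $c_T(\pi e)\le\|H\|$. For $T\ge2$, split $e$ into halves $e'$ and $e''$. Null paths with endpoints $\pi e'$ and $\pi e''$ can be concatenated. So before trimming, the value at $\pi e$ is at most the sum of the values for the two halves. Both $\|H\|$ and $\max_S\|H_S\|$ are additive over the halves, and $t_{\lfloor T/2\rfloor}\le t_{\lceil T/2\rceil}=t_T-1$. Induction and \eqref{eq:trim} now give \eqref{eq:induct}.

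If all patterns in $\PP_N$ pass, then $f_{\PP_N}\ge0$, and \eqref{eq:induct} gives $\nu_N\le\theta+\eps$. A pattern that does not pass shows $\nu_N>\theta$.

\textit{Cost.} The recursion visits at most $2t_N$ lengths. Trimming takes $O(|\Delta|^2\kappa)$ linear programs at length one, and $O(\kappa^3)$ at each other length. Only patterns are passed between lengths. Each grid can be built from basic solutions of a linear program whose constraints come from $\Sigma$, so all bit sizes are polynomial. Finally, take $1/\eps$ to be an integer and let $\theta$ run over the multiples of $\eps$. The least $\theta$ for which all of $\PP_N$ passes is within $\eps$ of $\nu_N$.
\end{proof}

\subsection{The Set of Successful Horizons}
One might hope that success at horizon $N$ implies success at $N+1$. This is false, and we can say exactly what happens instead. Our examples come from the following construction.

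\begin{lemma}\label{lem:realize}
Let $\WW\subseteq\RR^m$ be a subspace, and let $F,F':\WW\to\RR^r$ be linear. There is an observable system in the strictly proper setting, with $\dim\ker C=r$, such that $N\in\HH$ if and only if $\sum_kg(h_k)>0$ for every nonzero $H\in\WW^N$ that satisfies $Fh_{k+1}=F'h_k$ for $0\le k<N-1$. For rational data, the system can be computed in polynomial time.
\end{lemma}
\begin{proof}
Extend $F,F'$ to $\RR^m$ and write $\WW=\ker G$. Take the state $(\zeta,w)$, the output $y_k=w_k$, and
\[
\zeta_{k+1}=F'u_k,\qquad w_{k+1}=(Fu_k-\zeta_k,\ Gu_k).
\]
With zero input, $y_0$ and $y_1$ determine the initial state. The outputs $y_0,\dots,y_N$ vanish exactly when $w_0=0$, and $u_k\in\WW$ and $\zeta_k=Fu_k$ for all $k<N$. So null paths correspond bijectively to the sequences described, and Proposition~\ref{prop:source} applies.
\end{proof}

\begin{theorem}\label{thm:semigroup}
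The set $\HH(\Sigma,\Delta)$ is closed under addition, and is either empty or contains all large integers. Conversely, every such set of positive integers equals $\HH(\Sigma,\Delta_1)$ for an observable system in the strictly proper setting.
\end{theorem}
\begin{proof}
A nonzero null path of length $N+N'$ splits into null paths of lengths $N$ and $N'$, at least one of them nonzero. So Proposition~\ref{prop:source} gives closure under addition. The dichotomy is part of Theorem~\ref{thm:main}.

For the converse, we use Lemma~\ref{lem:realize}. The empty set arises from $\WW=\RR$ and $F=F'=0$. Otherwise, let $\mathcal{S}$ be closed under addition and contain all integers from $c\ge1$ on. Let $\chi$ be the indicator function of $\mathcal{S}\cup\{0\}$ on $\mathbb{Z}$. For $j\in\JJ=\{-1,\dots,c-1\}$, put
\[
\gamma_j=\chi(j+1)-\chi(j)+1/c,\qquad v_j=(4-\gamma_j,2,2).
\]
Since $\gamma_j\le2$, we have $g(v_j)=\gamma_j$. Let $\WW$ consist of the block vectors $h=(a_jv_j)_{j\in\JJ}$, and set $Fh=(a_0,\dots,a_{c-1})$ and $F'h=(a_{-1},\dots,a_{c-2})$. The admissible sequences are $h_k=(t_{j-k}v_j)_{j\in\JJ}$, with arbitrary reals $t_i$.

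Write $\JJ_i=\JJ\cap[i,i+N)$. By \eqref{eq:blocks},
\[
\textstyle\sum_kg(h_k)\ge\sum_i|t_i|\sum_{j\in\JJ_i}\gamma_j,
\]
with equality if only one $t_i$ is nonzero. Since $\chi(j+1)=\chi(j)$ for $j\notin\JJ$,
\[
\textstyle\sum_{j\in\JJ_i}\gamma_j=\chi(i+N)-\chi(i)+|\JJ_i|/c.
\]
If $N\in\mathcal{S}$, then $\chi(i+N)\ge\chi(i)$ for all $i$. The sum is then positive whenever $\JJ_i$ is nonempty, so $N\in\HH$. If $N\notin\mathcal{S}$, then $N<c$, and the sum for $i=0$ is $-1+N/c<0$. So $N\notin\HH$.
\end{proof}

For instance, there is a system with $\HH=\{2,4,5,6,\dots\}$, for which one additional measurement destroys the guarantee at $N=2$.

\subsection{Limits of Exact Verification}
We finish by showing that the tolerance in Theorem~\ref{thm:approx} cannot be removed unless $\mathrm{P}=\mathrm{NP}$, and that no terminating test can replace the dynamic NUP. Given polytopes $\mathcal{Q}_i\subseteq\RR^d\times\RR^d$, a \textit{chain} of length $N$ is a sequence $p_0,\dots,p_N$ with every $(p_k,p_{k+1})$ in $\bigcup_i\mathcal{Q}_i$.

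\begin{lemma}\label{lem:chain}
From the vertices of finitely many rational polytopes $\mathcal{Q}_i$, one can compute in polynomial time an observable system in the strictly proper setting, with $\dim\ker C=d+1$, such that $N\notin\HH(\Sigma,\Delta_1)$ if and only if a chain of length $N$ exists.
\end{lemma}
\begin{proof}
Let $(v_{ij},v'_{ij})$ be the vertices of $\mathcal{Q}_i$. For reals $a=(a_{ij})$, put $s_i=\sum_ja_{ij}$. Let $h(a)$ have one block $h^i$ for each $i$, made of the entry $2s_i$ and two copies of every $a_{ij}$. Apply Lemma~\ref{lem:realize} with $\WW=\{h(a)\}$ and
\[
Fh(a)=\sum_{i,j}a_{ij}(1,v_{ij}),\quad F'h(a)=\sum_{i,j}a_{ij}(1,v'_{ij}).
\]
The value $g(h(a))$ is the least of the numbers
\begin{align*}
\|h\|-4|s_i|&=\textstyle\sum_{i'\ne i}\|h^{i'}\|+2\sum_j|a_{ij}|-2|s_i|,\\
\|h\|-2|a_{ij}|&=\textstyle\sum_{i'\ne i}\|h^{i'}\|+2\sum_{j'\ne j}|a_{ij'}|+2|s_i|.
\end{align*}
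Hence $g\ge0$ on $\WW$. Equality holds exactly when $a$ is a multiple of a probability vector supported on a single block.

It follows that $N\notin\HH$ exactly when some nonzero admissible sequence consists of such multiples. The first coordinate of $Fh_{k+1}=F'h_k$ says that the multiplier is the same at all times, so we can scale it to $1$. The other coordinates then say that the points of the polytopes with these barycentric weights form a chain. Conversely, every chain gives such a sequence.
\end{proof}

We use Hooper's theorem \cite{hooper}: it is undecidable whether a deterministic Turing machine has a configuration, with arbitrary state and arbitrary infinite tape, from which it never halts. The encoding of configurations in the plane follows \cite{moore,blondel}.

\begin{theorem}\label{thm:hard}
Consider rational observable systems in the strictly proper setting, with $\Delta=\Delta_1$.
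\begin{enumerate}
\item Deciding whether $N\in\HH$, with $N$ given in unary, is coNP-hard for $\dim\ker C=2$.
\item Whether $\HH\ne\emptyset$ is undecidable for $\dim\ker C=3$. In particular, no computable function of $\Sigma$ bounds the first successful horizon.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take an instance of the NP-complete subset sum problem, with positive integers $c_0,\dots,c_{N-1}$ and a target $0\le T<B:=1+\sum_kc_k$. Let $Z_0=\{0\}$, $Z_N=\{NB+T\}$, and $Z_k=[kB,kB+B-1]$ for $0<k<N$. Use the nonempty polytopes among
\[
\{(p,p')\in Z_k\times Z_{k+1}:p'-p=B+\beta c_k\},
\]
for $k\in\range{N}$ and $\beta\in\{0,1\}$. The $Z_k$ are disjoint, so a chain of length $N$ must run from $Z_0$ to $Z_N$. One exists exactly when some subset sums to $T$. Apply Lemma~\ref{lem:chain} with $d=1$.

2) Label the states of a machine by distinct even integers, and its symbols by $0,2,\dots,B-2$. The maps $\varphi_a(t)=(a+t)/B$ send $[0,1]$ onto disjoint closed subintervals. For an instruction that reads $a$ in state $q$, writes $a'$, enters $q'$ and moves right, take the polytope of pairs
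\[
\big((q+l,\ \varphi_a(t)),\ (q'+\varphi_{a'}(l),\ t)\big),\qquad l,t\in[0,1].
\]
If the instruction moves left, take for each symbol $c$ the polytope of pairs
\[
\big((q+\varphi_c(l),\ \varphi_a(t)),\ (q'+l,\ \varphi_c(\varphi_{a'}(t)))\big).
\]
Encode a configuration as $(q+l,t)$. The base-$B$ digits of $l$ list the tape leftward from the cell before the head, and those of $t$ list it rightward from the head. A run that never halts then gives chains of every length.

Conversely, if chains of every length exist, compactness gives an infinite chain. Decode $t\in[0,1]$ into an infinite word by setting $\mathrm{w}(\varphi_a(t))=a\,\mathrm{w}(t)$, and $\mathrm{w}(t)=000\cdots$ outside the images of the $\varphi_a$. This is well defined because the images are disjoint. Under this decoding, each pair in each polytope is a move of the machine. So the infinite chain gives a run that never halts.

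By Lemma~\ref{lem:chain} with $d=2$, $\HH$ is empty exactly when such a run exists, which is undecidable. Each single horizon can be decided by finitely many linear programs, so a computable bound on $\min\HH$ would give a decision procedure.
\end{proof}

This separates $\ell_1$ recovery from invertibility with sparse inputs, which is settled by a terminating recursion \cite{poe24}.

\section{CONCLUSIONS AND FUTURE WORK}

Recovery of the state and sparse inputs by $\ell_1$-minimization on long records is a property of the system, expressed by one step of its dynamics. A nonpositive storage function governs the start of the record and a nonnegative one governs its end. Together they are equivalent to exact recovery and to noise bounds that are uniform in time. With a fixed number of unmeasured directions, the finite-horizon test can be approximated in polynomial time, while exact tests are intractable.

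Several questions remain open. The existence of a successful horizon is decidable for $\dim\ker C\le1$ and undecidable for $\dim\ker C=3$, and we have not settled dimension two. We also do not have a horizon-free condition for exact, as opposed to stable, recovery with a finite delay. Finally, it would be useful to know how often simple storage functions, such as $\pm\|T\xi\|$ for a matrix $T$, suffice for the random systems studied in \cite{poe23}.

\begin{thebibliography}{99}

\bibitem{sain} M. K. Sain and J. L. Massey, ``Invertibility of linear time-invariant dynamical systems,'' \textit{IEEE Trans. Autom. Control}, vol. 14, 1969.

\bibitem{foucart} S. Foucart and H. Rauhut, \textit{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{kaba} M. D. Kaba, M. Zhao, R. Vidal, D. P. Robinson, and E. Mallada, ``What is the largest sparsity pattern that can be recovered by 1-norm minimization?'' arXiv:1910.05652.

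\bibitem{sefati} S. Sefati, N. J. Cowan, and R. Vidal, ``Linear systems with sparse inputs: Observability and input recovery,'' in \textit{Proc. American Control Conf.}, 2015.

\bibitem{kafashan} M. Kafashan, A. Nandi, and S. Ching, ``Relating observability and compressed sensing of time-varying signals in recurrent linear networks,'' \textit{Neural Networks}, vol. 83, 2016.

\bibitem{poe23} K. Poe, E. Mallada, and R. Vidal, ``Necessary and sufficient conditions for simultaneous state and input recovery of linear systems with sparse inputs by $\ell_1$-minimization,'' arXiv:2304.05526.

\bibitem{poe24} K. Poe, E. Mallada, and R. Vidal, ``Invertibility of discrete-time linear systems with sparse inputs,'' arXiv:2403.20294.

\bibitem{chakraborty} R. K. Chakraborty, G. Joseph, and C. R. Murthy, ``Joint state and sparse input estimation in linear dynamical systems,'' arXiv:2312.02082.

\bibitem{survey} L. Ballotta, G. Joseph, et al., ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787.

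\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \textit{Arch. Rational Mech. Anal.}, vol. 45, 1972.

\bibitem{grunemuller} L. Gr\"une and M. A. M\"uller, ``On the relation between strict dissipativity and turnpike properties,'' \textit{Systems Control Lett.}, vol. 90, 2016.

\bibitem{schiller} J. D. Schiller, L. Gr\"une, and M. A. M\"uller, ``Optimal state estimation: Turnpike analysis and performance results,'' arXiv:2409.14873.

\bibitem{kircher} A. Kircher, L. Bako, E. Blanco, and M. Benallouch, ``An optimization framework for resilient batch estimation in cyber-physical systems,'' arXiv:1906.01714.

\bibitem{gss} L. Gr\"une, M. Schaller, and A. Schiela, ``Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations,'' \textit{J. Differential Equations}, vol. 268, 2020.

\bibitem{robinson} D. P. Robinson, R. Vidal, and C. You, ``Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis,'' arXiv:1912.13091.

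\bibitem{awerbuch} B. Awerbuch and R. Kleinberg, ``Online linear optimization and adaptive routing,'' \textit{J. Comput. System Sci.}, vol. 74, 2008.

\bibitem{hooper} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \textit{J. Symbolic Logic}, vol. 31, 1966.

\bibitem{moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \textit{Phys. Rev. Lett.}, vol. 64, 1990.

\bibitem{blondel} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \textit{Theoret. Comput. Sci.}, vol. 255, 2001.

\end{thebibliography}

\end{document}
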